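# The Price of Lossless Gradient Evaluation in Radial Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Primal-dual algorithms for optimal power flow (OPF) often take their voltages from the true network and their gradients from a lossless model. We ask how much cost a better gradient can save. For load curtailment on balanced radial networks, we bound the saving using only the allowed voltage drop $\delta$ and the angular spread $\psi$ of impedances and loads. With quadratic costs, the worst ratio of equilibrium cost to the global AC optimum, over networks of all sizes, is $1+\delta^2\sec^4\psi+O(\delta^3)$. We determine it exactly for $\psi=0$, where the gap is below $0.3\%$ at $\delta=0.05$. Neither a load-independent gradient matrix nor a recently proposed improved evaluation reduces the leading term, whereas one forward sweep reduces the gap to $O(\delta^4)$. In three-phase networks, arbitrarily small mutual resistance makes the ratio unbounded when the phases are curtailed separately. At light loading, a second-order bound survives when they are curtailed together.

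## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb P_j$ | Non-slack buses on the path from the slack bus to $j$, including $j$ |
| $v_j,\ d_j$ | Squared voltage magnitude and complex load at bus $j$ |
| $z_j,\ \ell_j$ | Impedance and squared current of the line into bus $j$ |
| $S_j,\ T_j$ | Sending-end and receiving-end power on that line |
| $\kappa=1-\delta$ | Lower voltage magnitude limit, relative to the slack bus |
| $G,\ \hat G,\ \widetilde G$ | Exact gradient, lossless gradient, and gradient of [1] |
| $\langle p,q\rangle$ | $\operatorname{Re}(\bar pq)$ for $p,q\in\mathbb C$ |
| $\Pi(r)$ | Kantorovich constant $(r+1)^2/(4r)$ |

## I. Introduction

Optimal power flow (OPF) selects the cheapest control that keeps a network within its limits. In large distribution networks it is often solved by a primal-dual iteration with voltage feedback. The dual step uses true voltages, which makes the equilibria safe. The primal step uses approximate voltage gradients, usually from the lossless model [2], [3], which makes the equilibria suboptimal.

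Several analyses address this mismatch. Reference [4] bounds the distance to the optimizer of a linearized problem. Reference [5, Prop. 4] bounds the distance to a KKT point by a Jacobian error divided by a strong monotonicity constant. Experiments show that even crude gradients can perform well [6]. Exact gradients can be computed by backward-forward sweeps [7], and regularity and sign properties of the radial Jacobian are established in [8], [9]. To our knowledge, no earlier result bounds the cost ratio uniformly over networks.

Our starting point is the work of Liang, Zhou, and Zhao [1]. They add loss terms to the gradient in the hierarchical algorithm of [10], and bound the distance to a KKT point in terms of an assumed gradient error. This raises a question: *how much can any improvement of the lossless gradient be worth?*

An error norm is poorly suited to this question, since it depends on the size and scaling of the network. We instead bound the *relative* error of every gradient entry, using a quantity that telescopes along the paths of the tree. Our contributions are:

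- We bound the exact gradient between the lossless gradient and an explicit multiple of it. The multiple does not depend on the network size.
- We bound the equilibrium cost against the global AC optimum. The bound is exact when impedances and loads are aligned, and sharp to leading order otherwise.
- We show that no evaluation using only the state on the path to the monitored bus, including that of [1], improves the leading term. We give a hierarchical evaluation that removes it.
- We show that no such bound exists for per-phase control under mutual coupling, and recover one for loads that act on all phases together.

Section II gives the model. Section III bounds the gradients, and Section IV bounds the costs. Section V evaluates the bounds, and Section VI concludes.

## II. Modeling and Baseline Algorithm

### A. Branch Flow Model and OPF Problem

Until Section IV-C we use the single-phase equivalent of a balanced radial network. The slack bus $0$ has $v_0=1$. Throughout, $i$ denotes the parent of bus $j$, and $\sum_k$ runs over the children of $j$. The branch flow model [2] is

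$$v_i-v_j=2\langle z_j,T_j\rangle+|z_j|^2\ell_j, \tag{1a}$$

$$T_j=d_j+\sum_k S_k,\qquad S_j=T_j+z_j\ell_j, \tag{1b}$$

$$\ell_j=|T_j|^2/v_j,\qquad v_j>0. \tag{1c}$$

The load at bus $h$ is $d_h=d_h^0-u_ha_h$, where $|a_h|=1$ and $u_h\in[0,\overline u_h]$ is the curtailment. The OPF problem is

$$f^*:=\inf\ \sum_h f_h(u_h)\quad\text{s.t. (1)},\quad v_j\ge\kappa^2\ \ \forall j. \tag{2}$$

Each $f_h$ is convex, nondecreasing and differentiable, with $f_h(0)=0$. We write $f(u)$ for the total cost. Costs are *quadratic* if $f_h(u_h)=w_hu_h^2/2$ with $w_h>0$.

**Assumption 1.** All impedances $z_j$, directions $a_h$ and admissible loads $d_h$ lie in a closed sector $\mathcal C\subset\mathbb C$ with apex $0$ and opening $\psi<\pi/2$.

**Assumption 2.** $1<\Theta<2$, where $\Theta:=\kappa^{-\sec^2\psi}$.

Under Assumption 1 voltages do not increase along lines, so an upper limit at or above the slack voltage is redundant. For $\psi=0$, Assumption 2 allows every $\kappa\in(1/2,1)$, that is, every limit above the collapse voltage of a single line.

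We put $c:=\cos\psi$. We write $p\preceq q$ if $\langle p,a\rangle\le\langle q,a\rangle$ for all $a\in\mathcal C$. Every element of $\mathcal C$ is $\succeq0$.

### B. Primal-Dual Algorithm and Its Price

Let $G_{jh}:=\partial v_j/\partial p_h+\mathbf i\,\partial v_j/\partial q_h$, where $p_h+\mathbf iq_h=-d_h$. A *gradient evaluation* assigns an estimate $H$ of $G$ to each network and power flow solution. The lossless evaluation and the single-phase form of [1, (13)] are

$$\hat G_{jh}=2\sum_{e\in\mathbb P_j\cap\mathbb P_h}z_e,\qquad
\widetilde G_{jh}=\hat G_{jh}-\frac{|z_j|^2}{v_i}\Big(\ell_j\hat G_{ih}+2S_j\mathbb 1(j\in\mathbb P_h)\Big). \tag{3}$$

With voltages from (1), the algorithm is

$$u_h^+=\big[u_h-\sigma_u(f_h'(u_h)-\lambda_h)\big]_{[0,\overline u_h]},\qquad
\mu_j^+=\big[\mu_j+\sigma_\mu(\kappa^2-v_j)\big]_+, \tag{4}$$

where $\lambda_h=\sum_j\mu_j\langle H_{jh},a_h\rangle$.

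For any $H$, an equilibrium of (4) is feasible for (2) and satisfies $\mu_j(v_j-\kappa^2)=0$. Each $u_h$ then minimizes $f_h(y)-\lambda_hy$ over $[0,\overline u_h]$.

The **price** of $H$, for given $(\kappa,\psi)$, is the least $\varrho$ such that $f(u)\le\varrho f^*$ at every equilibrium of every instance with quadratic costs.

## III. Gradient Bounds in Radial Networks

### A. Adjoint Equations

Fix a solution of (1) and multipliers $\mu\ge0$. Let $\hat m_j=\mu_j+\sum_k\hat m_k$ be the subtree sums. The lossless algorithm uses

$$\hat g_h:=\sum_j\mu_j\hat G_{jh}=2\sum_{e\in\mathbb P_h}\hat m_ez_e .$$

Its exact counterpart solves the following system, with $g_0=0$:

$$\nu_j=m_j|z_j|^2+\langle g_i,z_j\rangle, \tag{5a}$$

$$g_j=g_i+2m_jz_j+2\nu_jT_j/v_j, \tag{5b}$$

$$m_j=\mu_j+\sum_k m_k+\nu_j\ell_j/v_j. \tag{5c}$$

The next lemma is the Lagrangian identity for the conic relaxation of (1); compare [9].

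**Lemma 1.** If (5) holds, then every other solution $(v',T',\ell')$ of (1), with any loads $d'$, satisfies

$$\sum_j\mu_j(v_j-v_j')=\sum_h\langle g_h,d_h'-d_h\rangle+\sum_j\nu_jv_j'\left|\frac{T_j'}{v_j'}-\frac{T_j}{v_j}\right|^2. \tag{6}$$

*Proof:* See Appendix A.

### B. Two-Sided Gradient Bound

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and put

$$K:=(2-\Theta)^{-2}.$$

At every solution of (1) with all $v_j\ge\kappa^2$, the power flow Jacobian is nonsingular. For every $\mu\ge0$, system (5) has a solution with $\nu\ge0$ and $g_h=\sum_j\mu_jG_{jh}$. Moreover, $G_{jh}-\hat G_{jh}\in\mathcal C$ and

$$\widetilde G_{jh}\preceq\hat G_{jh}\preceq G_{jh}\preceq K\hat G_{jh}\qquad\forall j,h. \tag{7}$$

*Proof:* See Appendix A.

The regularity and sign statements are in the spirit of [8], [9]. The main new part is the last inequality in (7).

**Remark 1.** By (7), the correction in [1] moves the lossless gradient away from the exact one on these networks. To see why, write (1a) as $v_j=v_i-2\langle z_j,S_j\rangle+|z_j|^2\ell_j$. The evaluation $\widetilde G$ differentiates the last term but treats $S_j$ as lossless. It thereby omits the larger term $-2|z_j|^2\ell_j$.

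## IV. Price of Gradient Evaluation

### A. Upper and Lower Bounds

We convert relative gradient errors into cost ratios by a variant of the Kantorovich inequality. The argument follows the biased-smoothness method for routing games, where the same constant appears [11].

**Lemma 2.** Let $u_h$ minimize $f_h(y)-\lambda_hy$ over $[0,\overline u_h]$. Let $u'$ lie in the same box and satisfy $\sum_h\lambda_h'(u_h'-u_h)\ge0$, where $0\le\lambda_h\le\lambda_h'\le r\lambda_h$ and $r\ge1$. Then $f(u)\le rf(u')$. For quadratic costs, $f(u)\le\Pi(r)f(u')$.

*Proof:* See Appendix B.

**Theorem 2.** Under Assumptions 1 and 2, every equilibrium of (4) with $H=\hat G$ satisfies $f(u)\le Kf^*$. For quadratic costs, $f(u)\le\Pi(K)f^*$.

*Proof:* See Appendix B.

Call an evaluation *path-local* if it has two properties:

- Row $j$ depends only on the topology, the impedances and $(v_e,T_e)_{e\in\mathbb P_j}$.
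- For $a\in\mathcal C$, $\langle H_{jh},a\rangle>0$ whenever $\langle\hat G_{jh},a\rangle>0$.

This class contains $\widetilde G$ and every load-independent matrix with these signs. Let $t>0$ solve $1+2ct+t^2=\kappa^{-2}$. Assumption 2 implies $t<1$. Put

$$K_1:=\frac{1+2t/c+t^2}{1-t^2},\qquad K_2:=\frac{K_1}{1-t^2}.$$

**Theorem 3.** Let $(\kappa,\psi)$ satisfy Assumption 2. Already on six-bus networks:

1. the prices of $\hat G$ and $\widetilde G$ are at least $\Pi(K_2)$;
2. the price of every path-local evaluation is at least $\Pi(K_1)$.

*Proof:* See Appendix C.

For $\psi=0$ we have $t=1/\kappa-1$ and $K_2=K$. Theorems 2 and 3 therefore give

$$\boxed{\ \text{price of }\hat G=\left(1+\frac{(1-\kappa)^2}{2\kappa(2\kappa-1)}\right)^2,\qquad \psi=0,\ \ \tfrac12<\kappa<1.\ } \tag{8}$$

For every fixed $\psi$, each of $K,K_1,K_2$ equals $1+2\delta\sec^2\psi+O(\delta^2)$. Hence

$$\text{price of }\hat G=1+\delta^2\sec^4\psi+O(\delta^3), \tag{9}$$

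and no path-local evaluation has a smaller leading term.

**Remark 2.** Theorem 2 extends to two features of [1].

- *Dual regularization.* At an equilibrium, $\mu_j>0$ implies $v_j\le\kappa^2$. The proof applies with $K$ computed from the lowest equilibrium voltage, provided that voltage satisfies Assumption 2.
- *Separate active and reactive curtailment.* Suppose the impedances and equilibrium loads lie in $\mathcal C$, that $\mathcal C$ lies in the first quadrant, and that $\operatorname{Re}z_j,\operatorname{Im}z_j\ge c'|z_j|$ with $c'>0$. Pairing $g_h-\hat g_h\preceq(K-1)\hat g_h$ with $g_h-\hat g_h\in\mathcal C$ gives $|g_h-\hat g_h|\le(K-1)|\hat g_h|$. The theorem then holds with $1+(K-1)/c'$ in place of $K$.

### B. Hierarchical Correction

Theorem 3 points to the missing information, namely the losses on the way to the *controlled* bus. Define

$$L_jp:=p+2\langle p,z_j\rangle T_j/v_j,\qquad \zeta_j:=z_j+|z_j|^2T_j/v_j .$$

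Equations (5a) and (5b) read $g_j=L_jg_i+2m_j\zeta_j$. We keep this recursion but use the lossless subtree sums:

$$\check g_0=0,\qquad \check g_j=L_j\check g_i+2\hat m_j\zeta_j,\qquad\lambda_h=\langle\check g_h,a_h\rangle. \tag{10}$$

This fits the hierarchy of [1], [10]. Each regional controller uploads the sum of its multipliers. The coordinator runs (10) on the reduced tree and returns one complex number per region, from which the region continues. The total work is linear in the number of buses.

**Theorem 4.** Under Assumptions 1 and 2, the price of (10) is at most $\Pi(\check K)=1+O(\delta^4)$, where

$$\check K:=\frac{\exp\big(2(\Theta-1)^2/(2-\Theta)\big)}{\Theta(2-\Theta)}.$$

*Proof:* See Appendix B.

### C. Three-Phase Networks

Now let $z_e\in\mathbb C^{3\times3}$, with wye-connected loads and a balanced slack voltage. Put $E=\operatorname{Diag}(1,\alpha,\alpha^2)$ with $\alpha=e^{-\mathbf i2\pi/3}$. Let $Z_e=E^Hz_eE$ and $Z_{jh}=\sum_{e\in\mathbb P_j\cap\mathbb P_h}Z_e$. After each phase is divided by its slack phasor, the exact power flow is

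$$V_j=\mathbf 1-\sum_hZ_{jh}I_h,\qquad I_h=\overline{d_h/V_h}, \tag{11}$$

with entrywise division. Problem (2) and algorithm (4) now have one constraint $v_j^\phi=|V_j^\phi|^2\ge\kappa^2$ per bus and phase. For curtailment at bus $h$ in direction $a\in\mathbb C^3$, the lossless derivative of $v_j$ is $2\operatorname{Re}(Z_{jh}\bar a)$ [1, (6)].

Mutual coupling is known to break the per-phase voltage bounds of the lossless model [12]. It also rules out any bound on the price.

**Theorem 5.** Let $0<\rho<1$ and $0<1/\kappa-1<\sqrt{(1-\rho)/(1+2\rho)}$. Consider the feeder $0\to1\to2$ whose lines both have impedance $(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$. Let unity-power-factor loads be curtailed phase by phase at quadratic cost. Then $f(u)/f^*$ is unbounded over such instances, even at equilibria with balanced power flow. This holds for the lossless evaluation and for that of [1].

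*Proof:* See Appendix D.

The cause is cancellation between sensitivities of opposite signs. A bound returns when the signs agree. Let $\|\cdot\|$ be the $\infty$-norm, and put $W_{jh}=\sum_{e\in\mathbb P_j\cap\mathbb P_h}\|z_e\|$.

**Theorem 6.** Let the OPF be posed on a solution of (11) that is continuously differentiable in $u$ over the box. Suppose that $\|a_h\|\le1$ and, for some $\gamma>0$,

$$\sum_hW_{jh}\|I_h\|\le\tau<\tfrac13\quad\forall j,u,\qquad
\operatorname{Re}(Z_e\bar a_h)\ge\gamma\|z_e\|\mathbf 1\quad\forall h,\ e\in\mathbb P_h .$$

If $\eta:=4\tau/(\gamma(1-3\tau))<1$, then with quadratic costs every equilibrium under the lossless evaluation satisfies $f(u)\le f^*/(1-\eta^2)$.

*Proof:* See Appendix E.

The sign condition holds for transposed lines and balanced directions $a_h=a\mathbf 1$, provided $a$ makes an acute angle with the positive-sequence impedances. The fixed loads may be unbalanced and may include generation.

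## V. Numerical Results

Table I evaluates the closed-form bounds and involves no simulation. The limit $\kappa=0.95/1.05$ is the one used in [1].

**Table I.** Bounds on the worst-case excess cost, in percent (rounded).

| $\kappa$ | $\psi$ | Any path-local, lower | Lossless, lower | Lossless, upper | Evaluation (10), upper |
|---|---|---|---|---|---|
| 0.95 | 0° | 0.278 | 0.293 | 0.293 | 0.002 |
| 0.95 | 30° | 0.471 | 0.496 | 0.540 | 0.006 |
| 0.95 | 45° | 0.969 | 1.02 | 1.31 | 0.036 |
| 0.95/1.05 | 0° | 1.12 | 1.24 | 1.24 | 0.032 |
| 0.95/1.05 | 30° | 1.83 | 2.03 | 2.39 | 0.116 |
| 0.95/1.05 | 45° | 3.52 | 3.92 | 6.41 | 0.781 |

With a $5\%$ voltage drop and a $30^\circ$ spread, the lossless gradient is within $0.54\%$ of the global optimum on every network satisfying Assumption 1.

## VI. Conclusion

We bounded the saving available from better gradients on balanced radial networks, independently of their size. The lossless gradient is optimal to leading order among path-local evaluations, and one forward sweep removes that leading term. Under mutual coupling with per-phase control, the cost ratio is unbounded.

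These results concern equilibria and do not establish convergence of (4). For $\psi>0$, our upper and lower bounds agree only up to $O(\delta^3)$, and we do not claim that Theorem 6 is sharp. Exact constants in these cases, and bounds for over-voltage control, remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Write $\Delta$ for primed minus unprimed quantities. Multiply the difference of (1a) by $m_j$ and sum. By (5c) and $\Delta v_0=0$,

$$-\sum_j\mu_j\Delta v_j=\sum_j\Big[2m_j\langle z_j,\Delta T_j\rangle+m_j|z_j|^2\Delta\ell_j+\nu_j\ell_j\Delta v_j/v_j\Big].$$

Pairing the difference of (1b) with $g_j$ gives

$$\sum_j\langle g_j,\Delta d_j\rangle=\sum_j\Big[\langle g_j-g_i,\Delta T_j\rangle-\langle g_i,z_j\rangle\Delta\ell_j\Big].$$

By (5a) and (5b), the first expression minus the second is

$$\sum_j\nu_j\Big[\Delta\ell_j-2\langle T_j,\Delta T_j\rangle/v_j+\ell_j\Delta v_j/v_j\Big]. \tag{12}$$

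By (1c), the bracket equals $v_j'|T_j'/v_j'-T_j/v_j|^2$. ∎

*Theorem 1.* By (1b), all $T_j$ and $S_j$ lie in $\mathcal C$, so $\kappa^2\le v_j\le v_i\le1$. For every bus, including the slack, define

$$\theta_j=(\sqrt{v_j}/\kappa)^{1/c^2}\in[1,\Theta],\qquad \beta_j=\frac{\theta_j-1}{2-\theta_j},$$

$$\Lambda_j=1+2\beta_j=\frac{\theta_j}{2-\theta_j},\qquad\omega_j=\theta_j(2-\theta_j)\in(0,1].$$

Put $x_j=\theta_i/\theta_j-1$ and $t_j=|z_j||T_j|/v_j$. We omit the index $j$ on $z,T,S,\ell,x$.

**Step 1: one line.** By (1a), $v_i/v_j\ge(1+ct_j)^2$. Bernoulli's inequality gives $1+x\ge(1+ct_j)^{1/c^2}\ge1+t_j/c$. Thus

$$t_j\le cx,\qquad v_i/v_j\le(1+x)^2 .$$

If $p\in\mathcal C$ and $|q|\le t_j|p|$, then $q\preceq xp$, because $\langle p,a\rangle\ge c|p||a|$ for $a\in\mathcal C$. In particular, for $p\in\mathcal C$,

$$z\ell\preceq xT,\qquad \frac{|z|^2T}{v_j}\preceq xz,\qquad
\frac{\langle p,z\rangle T}{v_j}\preceq xp,\qquad\frac{\langle p,T\rangle z}{v_j}\preceq xp. \tag{13}$$

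**Step 2: backward sweep.** Starting at the leaves, define

$$F_j=\sum_kB_k,\qquad A_j=\frac{\ell+2\langle T,F_j\rangle}{v_j},\qquad D_j=1-2\langle z,F_j\rangle-|z|^2A_j,$$

$$B_j=\frac{F_j+A_jz}{D_j},\qquad n_j=\frac{\mu_j+\sum_kn_k}{D_j}.$$

We prove by induction that

$$\frac{\omega_i}{\omega_j}\le D_j\le1,\qquad B_j\in\mathcal C,\qquad v_iB_j\preceq(1+x)^2v_jB_j\preceq\beta_iS. \tag{14}$$

The claim for the children and $d_j\in\mathcal C$ give $F_j\in\mathcal C$ and $v_jF_j\preceq\beta_jT$. Pairing with $T$ and with $z$ yields

$$0\le v_jA_j\le\Lambda_j\ell,\qquad 0\le\langle z,F_j\rangle\le\beta_jx.$$

Therefore

$$1\ge D_j\ge1-2\beta_jx-\Lambda_jx^2=(1+x)\frac{2-\theta_i}{2-\theta_j}=\frac{\omega_i}{\omega_j}>0,$$

and $B_j\in\mathcal C$. Next put

$$b=\frac{\beta_j+\Lambda_jx}{1+x}=\frac{\theta_i-1}{(1+x)(2-\theta_j)}.$$

By (13),

$$v_jD_jB_j\preceq\beta_jT+\Lambda_jz\ell=bS-\frac{\Lambda_j-\beta_j}{1+x}(xT-z\ell)\preceq bS .$$

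Since $b/D_j\le\beta_i/(1+x)^2$, this proves (14).

A second induction using the bounds on $D_j$, and the inequality $S\preceq(1+x)T$, now give

$$\hat m_j\le n_j\le\hat m_j/\omega_i,\qquad(1+x)v_jB_j\preceq\beta_iT. \tag{15}$$

**Step 3: forward sweep.** Starting at the root, set $m_j=n_j+\langle g_i,B_j\rangle$ and define $\nu_j,g_j$ by (5a) and (5b). Inductively, $m_j\ge\hat m_j$, $\nu_j\ge0$ and $g_j-\hat g_j\in\mathcal C$. Equation (5c) holds because its right side equals

$$D_jn_j+\langle g_j,F_j\rangle+\nu_j\ell/v_j
=D_jn_j+\langle g_i,F_j+A_jz\rangle+(1-D_j)m_j=m_j .$$

By (13) and (15),

$$\langle g_i,B_j\rangle\zeta_j\preceq(1+x)\langle g_i,B_j\rangle z\preceq\beta_i\langle g_i,T\rangle z/v_j\preceq\beta_ixg_i .$$

Substituting into $g_j=L_jg_i+2m_j\zeta_j$ gives

$$g_j\preceq L_jg_i+2\beta_ixg_i+2\hat m_j\zeta_j/\omega_i. \tag{16}$$

By (13), $L_jg_i\preceq(1+2x)g_i$ and $\zeta_j\preceq(1+x)z$. We also have

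$$1+2x(1+\beta_i)=\frac{\Lambda_i}{\Lambda_j},\qquad
\frac{\Lambda_j(1+x)}{\omega_i}=\frac1{(2-\theta_i)(2-\theta_j)}\le K .$$

Hence $\Lambda_jg_j\preceq\Lambda_ig_i+2K\hat m_jz$. Summing along $\mathbb P_h$ gives $g_h\preceq\Lambda_hg_h\preceq K\hat g_h$.

**Step 4: identification of $g$.** For a solution $(\dot v,\dot T,\dot\ell,\dot d)$ of the linearization of (1), the bracket in (12) vanishes. So $-\sum_j\mu_j\dot v_j=\sum_h\langle g_h,\dot d_h\rangle$.

If $\dot d=0$, taking $\mu$ to be each unit vector gives $\dot v=0$. Equations (1b) and (1c) then give $\dot T=0$ and $\dot\ell=0$, starting at the leaves. The Jacobian is thus nonsingular, and $g_h=\sum_j\mu_jG_{jh}$.

Unit vectors $\mu$ give the claims about $G_{jh}$. Finally, $\hat G_{jh}-\widetilde G_{jh}\in\mathcal C$ by (3). ∎

## Appendix B: Proofs of Lemma 2 and Theorems 2 and 4

*Lemma 2.* Optimality gives $f_h(u_h')-\lambda_h(u_h'-u_h)\ge f_h(u_h)$. We claim that

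$$f_h(u_h')-\lambda_h'(u_h'-u_h)/r\ge f_h(u_h)/r .$$

If $u_h'\ge u_h$, this follows from $\lambda_h'/r\le\lambda_h$. Otherwise, $\lambda_h'\ge\lambda_h$ bounds the left side below by $f_h(u_h')+(f_h(u_h)-f_h(u_h'))/r$, which suffices. Summing over $h$ proves the first statement.

For quadratic costs, write $2\lambda_h'/(1+r)=(1+\vartheta_h)\lambda_h$ with $|\vartheta_h|\le(r-1)/(r+1)$. First-order optimality gives $\lambda_h(u_h'-u_h)\le w_hu_h(u_h'-u_h)$. Hence

$$f_h(u_h')-\frac{2\lambda_h'}{1+r}(u_h'-u_h)
\ge\frac{w_h}2\big(u_h'-(1+\vartheta_h)u_h\big)^2+(1-\vartheta_h^2)f_h(u_h)\ge\frac{f_h(u_h)}{\Pi(r)} .$$

Summing proves the second statement. ∎

*Theorem 2.* Apply (6) to the equilibrium and any feasible point $u'$. The left side is nonpositive by complementarity, and $\nu\ge0$. Therefore

$$\sum_h\langle g_h,a_h\rangle(u_h'-u_h)\ge0 .$$

By (7), Lemma 2 applies with $\lambda_h'=\langle g_h,a_h\rangle$ and $r=K$. ∎

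*Theorem 4.* The map $L_j$ preserves $\mathcal C$ and the order $\preceq$, and $p\preceq L_jp$ on $\mathcal C$. Since $m_j\ge\hat m_j$, induction gives $0\preceq\check g_j\preceq g_j$. Since $\beta_i\le\beta_0$ and $\omega_i\ge\omega_0$, (16) gives

$$g_j\preceq(1+2\beta_0x_j)L_jg_i+2\hat m_j\zeta_j/\omega_0 .$$

By induction,

$$g_j\preceq\omega_0^{-1}\prod_{e\in\mathbb P_j}(1+2\beta_0x_e)\,\check g_j.$$

Moreover, $\sum_{e\in\mathbb P_j}x_e\le\prod_{e\in\mathbb P_j}(1+x_e)-1\le\Theta-1$. Thus $g_j\preceq\check K\check g_j$, and the proof of Theorem 2 applies with $r=\check K=1+O(\delta^2)$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: from gradients to costs.** Take a solution of (1) with $v_j=\kappa^2$ at one bus and larger voltages elsewhere. Let the loads at two buses $h_1,h_2$ be positive multiples of a unit vector $a\in\mathcal C$. For $n=1,2$, suppose

$$\gamma_n:=\langle G_{jh_n},a\rangle>0,\qquad r_n:=\gamma_n/\langle H_{jh_n},a\rangle>0 .$$

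We show that the price of $H$ is at least $\Pi(r_1/r_2)$.

Make these two loads fully curtailable and fix all others. For small $s>0$, choose

$$u_n=s/\gamma_n,\qquad d^0_{h_n}=d_{h_n}+u_na,\qquad w_n=\langle H_{jh_n},a\rangle/u_n .$$

The given solution is then an equilibrium with $\mu_j=1$ and all other multipliers zero. Its cost is $s(1/r_1+1/r_2)/2$.

Fix $y>2/(r_1+r_2)$ and let $u_n'=yr_nu_n$. This changes $v_j$ by $s(y(r_1+r_2)-2)+O(s^2)$, so $u'$ is feasible for small $s$. Its cost is $sy^2(r_1+r_2)/2$. As $y\downarrow2/(r_1+r_2)$, the cost ratio tends to $\Pi(r_1/r_2)$.

**Step 2: the network.** Model (1) is invariant under a common rotation of impedances and powers, so let $\mathcal C$ be spanned by $1$ and $a=e^{\mathbf i\psi}$. Use the following lines:

- $0\to1$, with impedance $\varepsilon$;
- $1\to2$, $1\to3$ and $1\to4$, each with impedance $1$;
- $2\to5$, with impedance $z_5>0$.

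The reference state has $\varepsilon=0$, $d_2=d_3=t\kappa^2a$, and no other loads. In this state $v_1=v_4=1$ and $v_2=v_3=v_5=\kappa^2$.

It is a limit of states to which Step 1 applies with $j=5$. To obtain them, add small loads in direction $a$ at buses 4 and 5, and reduce $|d_3|$ slightly. Then take $\varepsilon>0$ sufficiently small. Throughout, adjust $|d_2|$ to keep $v_5=\kappa^2$. The implicit function theorem allows this, since $\partial v_5/\partial|d_2|<0$ by Theorem 1.

Let $\mu$ be the unit vector at bus 5. The sweep quantities of Appendix A are continuous. At the reference state,

$$n_1=n_2=\frac1{1-t^2},\qquad n_5=1,\qquad B_3=\frac{t^2}{1-t^2},\qquad B_4=B_5=0,$$

while $n_3=n_4=0$ identically. As the reference state is approached,

$$\frac{g_1}{2\varepsilon}\to\frac1{1-t^2},\qquad\frac{g_4}{g_1}\to1,$$

$$\frac{g_3}{g_1}\to1+2ta+\frac{2t^2(1+ta)}{1-t^2}=\frac{1+t^2+2ta}{1-t^2}.$$

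Since $\hat G_{53}=2\varepsilon$, it follows that

$$\frac{\langle G_{53},a\rangle}{\langle\hat G_{53},a\rangle}\to K_2,\qquad
\frac{\langle G_{53},a\rangle}{\langle G_{54},a\rangle}\to K_1 . \tag{17}$$

**Step 3: part 1.** In the same limit, $G_{55}\to2z_5+2(1+ta)/(1-t^2)$ and $\hat G_{55}\to2z_5+2$. The ratio of these limits tends to $1$ as $z_5\to\infty$. Step 1 with buses 3 and 5 gives the bound $\Pi(K_2)$ for $\hat G$.

For fixed $z_5$, the flow into bus 5 tends to zero. So $\widetilde G_{5h}/\hat G_{5h}\to1$ by (3), and the same bound holds for $\widetilde G$.

**Step 4: part 2.** Let $\chi$ be the second ratio in (17). Exchanging the loads at buses 3 and 4 replaces $\chi$ by $1/\chi$. It leaves the state on $\mathbb P_5$ unchanged, and hence also $\xi:=\langle H_{54},a\rangle/\langle H_{53},a\rangle$.

Applying Step 1 to both states gives the lower bounds $\Pi(\chi\xi)$ and $\Pi(\chi/\xi)$. One of the two arguments is at least $\chi$. Since $\chi\to K_1>1$ and $\Pi$ increases on $[1,\infty)$, the claim follows. ∎

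## Appendix D: Proof of Theorem 5

Put $z_+=1-\rho$, $z_0=1+2\rho$, $z_*=1+\rho/2$, $t=1/\kappa-1$ and $s=t/z_+$. Let $P=\mathbf 1\mathbf 1^\top/3$ and $Q=\mathrm{Id}-P$. The rotated line impedance is $Z=R+\mathbf iX$, where $R$ and $X$ commute and

$$R=z_+P+z_*Q,\qquad X^2=-(3\rho/2)^2Q,\qquad Z\bar Z=z_+^2P+z_+z_0Q .$$

The matrix $R$ has diagonal entries $1$ and off-diagonal entries $-\rho/2$.

**Step 1: phase $b$ alone can raise all three voltages.** Start from $I_1=s\kappa\mathbf 1$ and $I_2=0$, so that $V_1=V_2=\kappa\mathbf 1$. For a curtailment $y\in\mathbb R^3$ at either bus, linearizing (11) shows that $U=\kappa\dot V_1$ solves $U=Z(y+s\bar U)$. Eliminating $\bar U$ gives

$$(\mathrm{Id}-s^2Z\bar Z)U=(Z+sZ\bar Z)y .$$

The matrix on the left is invertible by the condition on $\kappa$, so the Jacobian is nonsingular. We get $\operatorname{Re}U=My$, where $M=\lambda_PP+\lambda_QQ$ and

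$$\lambda_P=\frac{z_+}{1-t},\qquad\lambda_Q=\frac{z_*+tz_0}{1-t^2z_0/z_+}>\frac{z_*}{1-t}.$$

The strict inequality uses $z_0>z_*>z_+$.

Thus $\dot v_2=2My$ for curtailment at bus 1, and $\dot v_2=2(M+R)y$ for curtailment at bus 2. Since $\lambda_Q/\lambda_P\ne z_*/z_+$, the phase-$b$ columns of $M$ and $M+R$ span the same plane as those of $P$ and $Q$. This plane contains $\mathbf 1$. Hence some signed phase-$b$ curtailment $(\xi_1,\xi_2)$ at the two buses raises all three voltages at bus 2 to first order.

**Step 2: the instance.** Move to $I_2=\iota\mathbf 1$ and $I_1=(s\kappa-2\iota)\mathbf 1$ with small $\iota>0$. This state is balanced and has positive loads, with $V_2=\kappa\mathbf 1$ and $V_1=(\kappa+z_+\iota)\mathbf 1$. By continuity, $\xi$ retains its property.

Scale $\xi$ down so that applying it leaves all loads positive and all six voltage magnitudes strictly above $\kappa$. This remains true after adding a small load $u_\circ>0$ on phases $a$ and $c$ of bus 2.

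Define the nominal loads by adding to the balanced loads:

- $u_\circ$ on phases $a$ and $c$ of bus 2;
- $\|\xi\|$ on phase $b$ of both buses.

Make these four loads fully curtailable and fix the rest. The point that curtails $\|\xi\|+\xi_n$ on phase $b$ of bus $n$, and nothing else, is feasible.

**Step 3: the weights.** At bus 2 take $\mu=(1,\rho+\epsilon,1)^\top$, and at bus 1 take zero multipliers. Then

$$R\mu=(y_\epsilon,\epsilon,y_\epsilon)^\top,\qquad y_\epsilon=1-\rho(1+\rho+\epsilon)/2,\qquad y_0>0 .$$

The lossless gradient blocks of $v_2$ are $2R$ and $4R$. At the balanced state, [1, (14)] gives the blocks $2(1-\varsigma^2)R$ and $2(2-\varsigma-\varsigma^2)R$, where $\varsigma=z_+\iota/(\kappa+z_+\iota)<1$. All four are positive multiples of $R$.

For either evaluation, set the weight of each controllable load equal to its $\lambda$ divided by its curtailment at the balanced state. That state is then an equilibrium. As $\epsilon\downarrow0$, the phase-$b$ weights tend to zero, while the other two have positive limits. The equilibrium cost therefore stays bounded away from zero, whereas the cost of the feasible point in Step 2 tends to zero. ∎

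## Appendix E: Proof of Theorem 6

On a tree, $\min(W_{jm},W_{mh})\le W_{jh}$. This gives a form of the 3G inequality of potential theory:

$$W_{jm}W_{mh}\le W_{jh}(W_{jm}+W_{mh}). \tag{18}$$

By (11), $\|V_j-\mathbf 1\|\le\tau$. Differentiating (11) in $u_h$ gives, with entrywise operations inside the parentheses,

$$\dot V_j=Z_{jh}\big(\overline{a_h/V_h}\big)+\sum_mZ_{jm}\big(I_m\overline{\dot V_m/V_m}\big).$$

Let $\mathcal A_{jm}=W_{jm}\|I_m\|/(1-\tau)$ and $\tau'=\tau/(1-\tau)<1/2$. The row sums of $\mathcal A$ are at most $\tau'$. By (18), $\sum_m\mathcal A_{jm}W_{mh}\le2\tau'W_{jh}$. The Neumann series therefore gives

$$\|\dot V_j\|\le\frac{W_{jh}}{(1-\tau)(1-2\tau')}=\frac{W_{jh}}{1-3\tau}.$$

Since $\dot v_j^\phi=2\operatorname{Re}(\bar V_j^\phi\dot V_j^\phi)$ and $|V_j^\phi/V_h^\varphi-1|\le2\tau'$, we obtain

$$\big|\dot v_j^\phi-2\operatorname{Re}(Z_{jh}\bar a_h)^\phi\big|
\le2W_{jh}\left(2\tau'+\frac{2\tau'(1+\tau)}{1-3\tau}\right)=2\gamma\eta W_{jh}.$$

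The lossless derivative is at least $2\gamma W_{jh}$. So, throughout the box, the exact derivative lies between $1-\eta$ and $1+\eta$ times the lossless one.

Integrate along the segment from the equilibrium to a feasible $u'$. This gives

$$0\le\mu^\top(v'-v)=\sum_h\lambda_h'(u_h'-u_h),\qquad(1-\eta)\lambda_h\le\lambda_h'\le(1+\eta)\lambda_h .$$

Apply Lemma 2 to $\lambda'/(1-\eta)$ with $r=(1+\eta)/(1-\eta)$, for which $\Pi(r)=1/(1-\eta^2)$. ∎
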